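# Minimax In-Context Prediction by Constant-Depth, Polynomial-Width Transformers: Six Hidden States but Not Seven, Unless TC⁰ = NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained language models predict Hidden Markov Model (HMM) sequences well from context alone, apparently by a finite-window rule rather than by iterative inference. We ask whether bounded depth forces a loss of statistical efficiency. We consider stationary HMMs with fixed numbers of states and symbols, and Transformers of constant depth, polynomial width and logarithmic precision whose weights may depend on the context length $T$. First, we prove that the excess loss of the best length-$n$ window decays geometrically for every such HMM, with no positivity, mixing or rank assumption. Hence, for any number of states, one Transformer family has risk $O(\log T/T)$ on each HMM once $T$ passes a model-dependent threshold. Second, for at most six hidden states, a Transformer family attains this rate uniformly over all HMMs, which is minimax optimal. Third, for seven or more states, even with binary observations, no polynomial rate is attainable uniformly unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$.

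## 1 Introduction

An HMM generates observations from a Markov chain that the learner never sees. To predict its next symbol from a single prompt, a learner must both estimate the model and track the hidden state. Dai et al. [1] study how pre-trained LLMs do this, mostly on HMMs with four states. They construct Transformers of logarithmic depth for several candidate algorithms. They also present evidence that LLMs use finite-window $n$-gram statistics instead of optimal inference.

This raises the question of whether optimal inference is available to a model of fixed depth at all. The optimal risk is of order $\log T/T$, and the known optimal predictor is a dynamic program [2]. The general Transformer construction has logarithmic depth even when the HMM is known [4]. A window of $n$ symbols is cheaper to process, but its general guarantee is only $O(1/n)$ [3].

We answer the question for constant-depth Transformers of polynomial width and logarithmic precision. The answer depends on whether the guarantee must hold for each HMM eventually or for all HMMs at once.

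**Contributions.** All results concern stationary HMMs with $M$ states and $N$ symbols, with $M$ and $N$ fixed.

1. We show that finite-window predictors converge geometrically to the Bayes predictor on every such HMM. Constant depth therefore gives risk $O(\log T/T)$ on each individual HMM for large $T$, whatever $M$ is (Section 3).
2. For $M\le6$, we show that constant depth attains the minimax rate. The forward algorithm is already $\mathsf{NC}^1$-hard at six states, so the proof must exploit how the data are generated (Section 4).
3. For $M\ge7$ and $N\ge2$, we show that constant depth attains a polynomial rate uniformly if and only if nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$ (Section 4).

## 2 In-context Learning on HMMs

### 2.1 HMM Background

An HMM $\lambda=(\pi,A,B)$ consists of the law $\pi$ of the state at time $0$, an $M\times M$ transition matrix $A$, and an $M\times N$ emission matrix $B$. At each step the chain moves, and the new state emits a symbol. Put $X_o=A\,\mathrm{diag}(B[:,o])$ and $X_x=X_{x_1}\cdots X_{x_n}$. Then $P_\lambda(x)=\pi X_x\mathbf 1$. Let $\mathcal H_{M,N}$ be the set of all such HMMs with $\pi A=\pi$.

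The **risk** of a predictor $q$ is its expected divergence from the Oracle, which knows $\lambda$:
$$R_T(q,\lambda)=\mathbb E\,\mathrm{KL}\big(P_\lambda(\cdot\mid O_{1:T})\,\|\,q(\cdot\mid O_{1:T})\big).$$
For fixed $M,N\ge2$, the minimax risk over $\mathcal H_{M,N}$ is $\Theta(\log T/T)$ [2, Theorem 1].

Let $h_n=H(O_{n+1}\mid O_{1:n})$, which decreases to the entropy rate $h$. Then $\Delta_n=h_n-h$ is the excess loss of the best predictor that reads only $n$ symbols. The hidden state separates past from future, so
$$\sum_{n<T}\Delta_n=H(O_{1:T})-Th=I(O_{\le0};O_{1:T})\le\log M. \tag{1}$$

### 2.2 Shallow Transformers

A **shallow family** has one decoder-only Transformer for each $T$. The depth is bounded, the width is $\mathrm{poly}(T)$, and arithmetic is fixed-point with $O(\log T)$ bits, as in [6]. Weights and positional embeddings may depend on $T$, $M$ and $N$, but not on $\lambda$. The prediction is the softmax of the last logits after one forward pass.

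The class $\mathsf{TC}^0$ consists of polynomial-size, constant-depth threshold circuits. The class $\mathsf{NC}^1$ consists of logarithmic-depth circuits of bounded fan-in. Both are nonuniform here, and they are conjectured to differ. We use three known facts.

- The forward pass of a shallow family can be simulated in $\mathsf{TC}^0$ [6, Theorem 3.2 and its proof; see also 7].
- Iterated sums, iterated products, quotients and comparisons of rationals are in $\mathsf{TC}^0$ [8]. So is any function of $O(\log T)$ bits, by table lookup.
- Iterated multiplication in the solvable group $S_4$ is in $\mathsf{TC}^0$. For fixed $r\ge5$, multiplication in $S_r$ is $\mathsf{NC}^1$-complete [9].

Conversely, a shallow family can simulate any $\mathsf{TC}^0$ circuit. A ReLU layer forms the indicator of each pair (position, symbol), and one uniform attention head gathers these at the last position. Each threshold gate is then a difference of two ReLUs. Mixing a prediction with weight $1/T$ on the uniform law and rounding its logits adds $O(1/T)$ to the risk. It therefore suffices to construct circuits.

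## 3 Finite Windows Suffice for Each Fixed HMM

Equation (1) gives $\Delta_n\le(\log M)/n$. For a fixed model, much more is true.

**Theorem 3.1.** *For every $\lambda\in\mathcal H_{M,N}$ there are $C_\lambda<\infty$ and $\rho_\lambda<1$ such that $\Delta_n\le C_\lambda\rho_\lambda^n$ for all $n$.*

The chain may be periodic or reducible, and different states may be indistinguishable. The posterior over states need not forget its initial condition, so the proof in Appendix A works directly with the observed process. The next result, proved in Appendix B, turns this into an in-context guarantee.

**Theorem 3.2.** *Fix $M,N$ and an integer $c\ge1$, and put $L=\lceil\log T\rceil^c$. There is a shallow family $q$, of depth $O(c)$ independently of $M$ and $N$, such that*
$$R_T(q,\lambda)\le C_{M,N}\frac{\log T}{T}+\Delta_L\qquad\text{for all }\lambda\in\mathcal H_{M,N}.$$
*In particular, for $c=2$, each $\lambda$ has risk at most $(C_{M,N}+1)\log T/T$ for all $T\ge T_0(\lambda)$.*

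## 4 Shallow Transformers are Minimax Optimal up to Six States

### 4.1 The Threshold

Theorem 3.2 gives no uniform control of $T_0(\lambda)$. Our main result says exactly when uniformity is possible.

**Theorem 4.1.** *Fix $M,N\ge2$.*

*(a) If $M\le6$, there is a shallow family $q$ with*
$$\sup_{\lambda\in\mathcal H_{M,N}}R_T(q,\lambda)=O(\log T/T).$$

*(b) If $M\ge7$ and some shallow family has worst-case risk $O(T^{-\alpha})$ on $\mathcal H_{M,N}$ for some $\alpha>0$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

*(c) If $\mathsf{TC}^0=\mathsf{NC}^1$, the conclusion of (a) holds for every $M$.*

Parts (a) and (c) are proved in Appendix B, and part (b) in Appendix E. The hard instances share one irreducible, aperiodic transition matrix, so slow mixing is not the obstacle.

### 4.2 Why Six?

The obvious route to (a) would be to run the forward algorithm for every candidate model. That route is blocked.

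**Proposition 4.2.** *There are stationary HMMs $\lambda_T$ with six states and thirty symbols for which it is $\mathsf{NC}^1$-hard to approximate the Oracle within total variation $1/4$ on all positive-probability contexts of length at most $T$.*

However, every six-state model on a polynomially fine grid can be evaluated on almost all of the sequences it generates.

**Proposition 4.3.** *Let $\theta$ be a six-state HMM whose parameters are positive multiples of $1/s$. For all $n$ and $\delta\in(0,1)$, some threshold circuit computes $P_\theta(x)$ within a factor $1+\delta$ for all $x\in[N]^n$ outside a set of $P_\theta$-probability at most $\delta$. Its depth is constant and its size is $\mathrm{poly}(n,s,1/\delta)$, with bounds independent of $\theta$.*

Hardness comes from five hidden paths that explain the same observations, never meet, and are permuted in an order chosen by the data. The proof in Appendix D treats two time scales, divided by the time $\tau$ for which five *independent* copies of the chain can avoid one another.

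**Below $\tau$, the paths follow a fixed schedule.** Departures from the schedule are rare enough to be summed in constant depth.

**Above $\tau$, shared observations cannot keep five paths apart.** With only one spare state, the fifth root of the weight of non-meeting paths is concave in the emission vectors. This bounds the effect of shared observations by the independent case. At most four paths then matter, and $S_4$ is solvable.

**With seven states, two paths can move together.** Two spare states allow one observed bit to direct a swap. A swap and a 5-cycle generate $S_5$.

## 5 Related Works

**Prediction for HMMs.** Sharan et al. [3] prove the general $1/n$ window bound. Han et al. [2] determine the minimax risk, and Appendix B uses their conversion from compression to prediction. Geometric convergence was known under additional hypotheses, including positivity [10], path-mergeability [11] and observability [12]. To our knowledge, the unrestricted case in Theorem 3.1 is new. Its proof borrows the submultiplicative sum of exterior squares that Benoist et al. [13] use for quantum trajectories.

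**Depth of Transformers.** Liu et al. [5] use Krohn–Rhodes theory to simulate solvable automata in constant depth. Appendix C, which we need as a tool, follows that idea for weighted paths. Lemma C.2 is akin to the rank reduction of Izhakian and Merlet [14] for powers of tropical matrices. Hu et al. [4] give logarithmic-depth constructions and find that automata with rare state signals are empirically hard. Yang et al. [19] use $\mathsf{TC}^0\ne\mathsf{NC}^1$ to derive limitations on HMM targets. We are not aware of an earlier sharp threshold for in-context risk.

**Non-meeting paths.** Tail swapping goes back to Karlin and McGregor [20]. Walkers that avoid one another through shared randomness are the avoidance couplings of Angel et al. [15].

## 6 Limitations and Conclusions

For each fixed stationary HMM, a constant-depth Transformer of polynomial width reaches the rate $\log T/T$ using finite windows. The rate can be made uniform for up to six hidden states. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, it cannot for seven. Depth alone therefore does not prevent optimal prediction on the four-state models of [1]. Under the same assumption, it does limit the worst case at their larger size of twelve states.

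These are statements about expressivity. The widths are large polynomials, the weights depend on $T$, and we do not show that training finds them. We also do not impose the spectral restriction on $A$ used in the experiments of [1]. Restricted classes may have larger thresholds.

# Appendices

- Appendix A: Geometric Convergence of Finite Windows
- Appendix B: From Candidate Models to In-context Predictors
- Appendix C: Matrix Products in Constant Depth
- Appendix D: Six States on Typical Sequences
- Appendix E: Hard Instances

## A Geometric Convergence of Finite Windows

*Proof of Theorem 3.1.* Constants $C$ may depend on $\lambda$. Choose a real representation $P(x)=\alpha R_x\omega$ of least dimension $d$, where $R_x=R_{x_1}\cdots R_{x_n}$. If $d=1$, the process is i.i.d., so assume $d\ge2$.

By minimality, the rows $\alpha R_u$ span $\mathbb R^d$, and so do the columns $R_v\omega$. Fix words $u_1,\dots,u_d$ and $v_1,\dots,v_d$ giving bases, of lengths at most $k$. Up to fixed invertible matrices on the left and right, $R_x$ equals the matrix $(P(u_ixv_j))_{ij}$.

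Let $\wedge^2R$ be the matrix of $2\times2$ minors of $R$. Using the operator norm, define
$$\Phi_n=\sum_{|x|=n}\|\wedge^2R_x\|^{1/2}.$$
Since $\wedge^2$ is multiplicative, $\Phi_{n+m}\le\Phi_n\Phi_m$.

**$\Phi_n$ tends to zero.** If $P(x)=0$, then $R_x=0$. Otherwise condition on $O_{1:n}=x$. Let $c_{ij}(x)$ be the covariance of the events that $u_i$ precedes this window and that $v_j$ follows it, and put $c(x)=\max_{ij}|c_{ij}(x)|$.

The matrix $(P(u_ixv_j)/P(x))$ is the sum of $(c_{ij}(x))$ and a rank-one matrix with entries in $[0,1]$. Its minors are thus at most $6c(x)$ in absolute value, which gives $\Phi_n\le C\,\mathbb E\,c^{1/2}$. By Pinsker's inequality and the chain rule,
$$2\,\mathbb E\,c^2\le I(O_{\le0};O_{n+1:n+k}\mid O_{1:n})=\sum_{j<k}\Delta_{n+j}\longrightarrow0.$$
So $\Phi_{n_0}\le1/2$ for some $n_0$. By submultiplicativity, $\Phi_n$ decays geometrically.

**$\Phi_n$ controls $\Delta_n$.** For words $u$ with $P(u)>0$, the vectors $\alpha R_u/P(u)$ are uniformly bounded, because their pairings with the basis $R_{v_j}\omega$ lie in $[0,1]$. Hence, for each symbol $o$,
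$$\big|P(xo\mid u)P(x)-P(x\mid u)P(xo)\big|\le C\|\wedge^2R_x\|.$$
When $P(ux)>0$, the left side equals $P(x\mid u)P(x)\,e$, where $e=|P(o\mid ux)-P(o\mid x)|\le1$. Moreover $P(x\mid u)\le P(x)/\pi_{\min}$, where $\pi_{\min}$ is the least positive entry of $\pi$. Therefore
$$P(x\mid u)\,e\le P(x\mid u)\sqrt e\le C\|\wedge^2R_x\|^{1/2}.$$
Sum over $x$ and $o$, and average over $u$ of length $m$. This gives $\mathbb E\|P(\cdot\mid ux)-P(\cdot\mid x)\|_1\le C\Phi_n$. Entropy is $\tfrac12$-Hölder on the simplex, so $h_n-h_{n+m}\le C\Phi_n^{1/2}$. Let $m\to\infty$. ∎

## B From Candidate Models to In-context Predictors

We may assume $T$ is large. Put $s=T^2$, and let $\Theta$ be the set of $M$-state HMMs, not necessarily stationary, whose parameters are positive multiples of $1/s$. Then $|\Theta|=\mathrm{poly}(T)$.

Round each probability vector $p$ of length $k$ to $(\lfloor(s-k)p_i\rfloor+1)/s$, and distribute any remaining mass. No entry shrinks by more than the factor $1-k/s$. So every $\lambda$ has a $\theta\in\Theta$ with
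$$P_\lambda(x)\le(1+O(1/T))P_\theta(x)\qquad(|x|\le T). \tag{2}$$

A *forecaster* $f$ assigns a positive rational probability vector $f(\cdot\mid x)$ to each word of length less than $T$. Write $f(x)=\prod_tf(x_t\mid x_{<t})$ and $\mathrm{Loss}(f)=-T^{-1}\mathbb E\log f(O_{1:T})$.

**Lemma B.1.** *Given circuits for forecasters $(f_\theta)_{\theta\in\Theta}$, constantly many further layers compute a predictor with*
$$R_T(q,\lambda)\le\min_\theta\mathrm{Loss}(f_\theta)-h+O(\log T/T).$$

*Proof.* Following [2], put $Q(x)=|\Theta|^{-1}\sum_\theta f_\theta(x)$ and
$$q(\cdot\mid o_{1:T})=\frac1T\sum_{t=0}^{T-1}Q(\cdot\mid o_{T-t+1:T}).$$
This takes a constant number of rounds of rational arithmetic. By Jensen's inequality and stationarity,
$$-\mathbb E\log q(O_{T+1}\mid O_{1:T})\le-\frac1T\mathbb E\log Q(O_{1:T})\le\min_\theta\mathrm{Loss}(f_\theta)+\frac{\log|\Theta|}T.$$
Subtract $h_T\ge h$. ∎

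*Proof of Theorem 3.2.* Let $f_\theta(\cdot\mid x)=P_\theta(\cdot\mid x')$, where $x'$ consists of the last $\ell=\min(|x|,L)$ symbols of $x$. A product of $O(\log T)$ fixed-size matrices is a sum over polynomially many index paths, so it takes constant depth. Repeating this $c$ times computes $f_\theta$.

Take $\theta$ as in (2). The divergence between the laws of $\ell+1$ symbols under $\lambda$ and $\theta$ is $O(1/T)$. By the chain rule, the expected loss at this step is at most $h_\ell+O(1/T)$. Now (1) gives $\mathrm{Loss}(f_\theta)-h\le\Delta_L+O(1/T)$, and Lemma B.1 applies. For $c=2$, Theorem 3.1 gives $\Delta_L=o(1/T)$. ∎

*Proof of Theorem 4.1(a) and (c).* For (a), add unreachable states so that $M=6$. Let $\hat P_\theta$ be the estimate of Proposition 4.3 with $\delta=T^{-4}$, set to $1$ whenever the circuit fails to return a positive number. Put
$$f_\theta(o\mid x)=(1-\delta)\frac{\hat P_\theta(xo)}{\sum_{o'}\hat P_\theta(xo')}+\frac\delta N.$$
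Take $\theta$ as in (2). Since $P_\theta(xo)\ge P_\theta(x)/s$, the words of a given length that have an inaccurately estimated extension have $P_\lambda$-probability $O(s\delta)$. On these words the loss is $O(\log T)$. Elsewhere it exceeds the loss of $P_\theta$ by $O(\delta)$. By (1) and (2), $\mathrm{Loss}(f_\theta)\le h+O(1/T)$. Apply Lemma B.1.

For (c), Proposition C.3 below, with $r=M$ and $m=K=1$, supplies $\hat P_\theta$ on all inputs. The same argument applies. ∎

## C Matrix Products in Constant Depth

Write $X\approx_CY$ if $Y/C\le X\le CY$ entrywise. Call a nonnegative matrix *computable* if constant-depth threshold circuits, of size polynomial in the input length and $1/\delta$, find it entrywise within any requested factor $1+\delta$. Sums of polynomially many computable matrices are computable. So are products of logarithmically many of fixed size. Errors of $1+\delta/2n$ in each of $n$ nonnegative factors change their product by a factor at most $1+\delta$.

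### C.1 Summing over Rare Jumps

**Lemma C.1.** *Let $\nu_1,\dots,\nu_n\ge0$ be rationals with sum at most $1/32$. Fix $j$, and let $\delta\in(0,1)$. There is a family $\mathcal J$ of subsets of $[n]$ with two properties.*

*(a) Call $J$ bad if $J\cup S\notin\mathcal J$ for some $S$ with $|S|\le j$. Then $\sum_{J\text{ bad}}\prod_{t\in J}\nu_t\le\delta$.*

*(b) For nonnegative fixed-size matrices $D_t,E_t$, let $X^J$ be the ordered product that uses $E_t$ for $t\in J$ and $D_t$ otherwise. If products of consecutive $D_t$ are computable, so is $\sum_{J\in\mathcal J}X^J$.*

*Proof.* Divide $[0,1)$ into $n$ consecutive intervals with lengths $\ell_t$ proportional to $\nu_t+1/(32n)$, and identify $t$ with the $t$-th midpoint. Then $\ell_t\ge1/(2n)$ and $\nu_t\le\ell_t/16$.

A dyadic interval is *crowded* if it contains at least two points of $J$. Let $\mathrm{cost}(J)$ be the number of crowded intervals. These have length greater than $1/(2n)$, so adding a point raises the cost by at most $\log_2(4n)$.

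For a dyadic interval $v$, put $m_v=\sum_{t\in v}\nu_t$ and
$$G_v=\sum_{J\subseteq v,\ |J|\ge2}(3/2)^{\mathrm{cost}_v(J)}\prod_{t\in J}\nu_t,$$
where $\mathrm{cost}_v$ counts the crowded intervals contained in $v$. With $y=|v|/8$, we show $G_v\le2y^2$ by induction from short intervals upward.

If $v$ has fewer than two midpoints, then $G_v=0$. Otherwise the gaps between its midpoints sum to at least $\frac12\sum_{t\in v}\ell_t$, so $m_v\le y$. For its halves $v',v''$,
$$G_v=\tfrac32\big[G_{v'}+G_{v''}+(m_{v'}+G_{v'})(m_{v''}+G_{v''})\big]\le\tfrac32\big[y^2+\tfrac14(y+y^2)^2\big]\le2y^2,$$
because $y\le1/8$. Hence sets of cost greater than $L$ have total weight at most $(2/3)^L$. Take $L=\lceil\log_{3/2}(1/\delta)\rceil$, and let $\mathcal J$ consist of the sets of cost at most $L'=L+j\log_2(4n)$. This gives (a).

For (b), the crowded intervals are the internal nodes of a full binary tree. Label each leaf $0$ or $1$ by its number of points of $J$. There are $2^{O(L')}$ labelled trees, which is polynomially many. The sets with a given labelled tree are exactly those with the prescribed number of points in each leaf. Their sum is therefore an ordered product of $O(L')$ leaf matrices. A $0$-leaf gives a product of consecutive $D_t$, and a $1$-leaf gives a sum of such products with one factor replaced by $E_t$. All of these are computable. ∎

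### C.2 Ambiguous Matrices Create Bottlenecks

A *matching* is a set of entries in distinct rows and columns, and its weight is their product. For $0<c\le1$, a positive matrix is *$(r,c)$-ambiguous* if every matching of size $r$ has a *rival*: a different matching, on the same rows and columns, with at least $c$ times its weight.

Ambiguity passes to submatrices and to larger $r$. It survives constant-factor changes of the entries, with a smaller constant $c$.

Furthermore, if one of $k$ positive $d\times d$ matrices is $(r,c)$-ambiguous, their product is $(r,cd^{-kr})$-ambiguous. To see this, choose a heaviest path for each matched entry. It carries at least a fraction $d^{-k}$ of that entry. If two of these paths meet, swap their tails. Otherwise they cross the ambiguous factor in a matching, which we replace by its rival.

**Lemma C.2.** *For $2\le r\le d$ and $0<c\le1$, there are $k=k(d,r)$ and $C=C(d,r,c)$ with the following property. If $Y_1,\dots,Y_k$ are $(r,c)$-ambiguous $d\times d$ matrices, then for some $1\le t<k$ and some coordinate projection $\Pi$ of rank $r-1$,*
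$$Y_1\cdots Y_k\approx_CY_1\cdots Y_t\,\Pi\,Y_{t+1}\cdots Y_k.$$

*Proof.* First let $r=d$, and take $k=d^4(d!+1)$. For each of the $d^2$ entries, choose the lexicographically first heaviest path. Two chosen paths that meet at two times agree in between. The pattern of coincidences therefore changes at fewer than $d^4$ steps, and is constant over some $d!$ consecutive steps. If the paths occupy fewer than $d$ vertices there, some interior vertex is unused.

Otherwise they form $d$ disjoint tracks. Relabel the vertices so that these tracks are constant. At each of the $d!$ steps, choose a rival $\sigma_t$ of the identity. Two prefix products coincide, so $\sigma_u\cdots\sigma_v=\mathrm{id}$ for some $u<v$.

Following these permutations gives, for each track, a detour with the same endpoints. No detour outweighs its track, and the product of the ratios of detour weight to track weight is at least $c^{d!}$. Thus each ratio is at least $c^{d!}$. Choose a track moved by $\sigma_u$, and reroute all paths on it along its detour. Its vertex at time $u$ is now unused.

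In both cases, deleting the unused vertex loses a factor at most $d^kc^{-d!}$ in every entry.

For $d>r$, use induction on $d$. Take $k(d-1,r)+1$ consecutive groups of $k(d,d)$ factors, and delete one vertex in each group. The matrices between successive deletions are $(d-1)\times(d-1)$ submatrices of products of bounded length. They are $(r,c')$-ambiguous for a constant $c'$, so the induction hypothesis applies to them. ∎

Only constantly many pairs $(t,\Pi)$ are possible, so a circuit can find one by testing all of them.

### C.3 Products with at Most Four Clusters

A positive matrix indexed by $[r]\times[m]$ is *$K$-clustered* if rows with the same first index agree within a factor $K$. That index is the *cluster*.

**Proposition C.3.** *Fix $r,m,K$, and suppose that $r\le4$ or $\mathsf{TC}^0=\mathsf{NC}^1$.*

*(a) Products $X_1\cdots X_n$ of $K$-clustered rational matrices are computable.*

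*(b) Fix $d$ and $C$. Given rational $d\times d$ matrices $G_t\approx_CU_tV_t$, together with positive rational factors $U_t,V_t$ of inner dimension $r$, the product $G_1\cdots G_n$ is computable.*

*Proof.* We first show that (a) implies (b) for each $r$. Put $\phi_t(z,z')=G_t(z,z')/(U_tV_t)(z,z')$ and $U_{n+1}\equiv1$. The matrices
$$Z_t\big((a,z),(b,z')\big)=\phi_t(z,z')V_t(a,z')U_{t+1}(z',b)$$
are $C^2$-clustered. Expanding their product gives
$$(G_1\cdots G_n)(z,z')=\sum_aU_1(z,a)(Z_1\cdots Z_n)\big((a,z),(1,z')\big).$$
It remains to prove (a), by induction on $r$.

**One cluster.** By Birkhoff's theorem [17], a positive matrix with cross-ratios at most $K^2$ contracts Hilbert's projective metric by $(K-1)/(K+1)$. So the direction of $v_t=X_t\cdots X_ne_j$ is determined to accuracy $O(\delta/n)$ by its first $O(\log(n/\delta))$ factors. Each ratio $v_t(1)/v_{t+1}(1)$ depends only on $X_t$ and the direction of $v_{t+1}$. Multiplying these ratios gives the scale of $v_1$.

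**Normalization.** Let $r\ge2$. Write $X^{ab}$ for a block of $X$, and $\bar X(a,b)$ for the sum of the first row of that block. Write $X_I$ for the product over an interval $I$. Products remain $K$-clustered, and $\overline{XY}\approx_K\bar X\bar Y$.

Choose a heaviest permutation of each $\bar X_t$. Compute all prefix products of these permutations, and relabel the clusters so that each chosen permutation is the identity. This is the only use of the hypothesis that $r\le4$ or $\mathsf{TC}^0=\mathsf{NC}^1$.

The vector $X^{aa}_{t+1}\cdots X^{aa}_n\mathbf1$ is computable by the one-cluster case, and its entries agree within a factor $K$. Let $g_t(a)$ approximate its first entry within a factor $2$. Multiply $X_t^{ab}$ by $g_t(b)/g_{t-1}(a)$. These factors telescope, and they preserve clustering and heaviest permutations. Afterwards, every product of consecutive blocks $X_t^{aa}$ has row sums $\approx_{4K^2}1$.

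An *itinerary* is a sequence of clusters. Its *score* is the product of $\bar X_t(a,b)$ over its jumps $a\to b$, $a\ne b$. With $\kappa=4K^3$,
$$\text{an itinerary with }k\text{ jumps contributes row sums}\approx_{\kappa^{k+1}}\text{its score}. \tag{3}$$
Put $\gamma=1/(32r^4\kappa)$. Let $W_I(a,b)=\sum_{t\in I}\bar X_t(a,b)$ for $a\ne b$, and $W_I(a,a)=0$. Call $I$ *quiet* if every simple cycle with $\ell$ edges has $W_I$-weight at most $\gamma^\ell$. A circuit can test all intervals in parallel. Subintervals of quiet intervals are quiet.

**Quiet products are computable.** For quiet $I$, put
$$p_t=\sum_{a\ne b}\frac{\bar X_t(a,b)}{W_I(a,b)},\qquad\nu_t=r^2\kappa\gamma\,p_t.$$
Then $\sum_{t\in I}\nu_t\le1/32$. Apply Lemma C.1 with $j=r-1$, where $D_t$ is the block-diagonal part of $X_t$ and $E_t=X_t-D_t$.

Loop erasure splits the jumps of an itinerary from $a$ to $b$ into two parts. The *skeleton* has at most $r-1$ jumps and is itself an itinerary from $a$ to $b$. The other jumps, at a set of times $J$, form simple cycles. Since $\bar X_t\le p_tW_I$ off the diagonal, the score is at most the skeleton's score times $\prod_{t\in J}\gamma p_t$.

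At most $r^{2|J|}$ itineraries share a skeleton and a set $J$. For an omitted itinerary, $J$ is bad. By (3), the omitted part of each row sum of $X_I^{ab}$ is at most
$$\kappa^r\delta\sum_{\text{skeletons}}\text{score}\le\kappa^{2r}\delta\times(\text{that row sum}).$$
To get entrywise accuracy on $[u,v]$, apply this to $[u,v-1]$ and multiply by $X_v$. By clustering, the relative error is at most $K\kappa^{2r}\delta$.

**The end of a quiet interval creates ambiguity.** Suppose $I=[u,v]$ is not quiet, while $I'=[u,v-1]$ is quiet or empty. We claim that $\bar X_I$ is $(r,c)$-ambiguous for a constant $c$.

By (3), $\bar X_I(a,a)\ge1/\kappa$ and $\bar X_I(a,b)\ge W_I(a,b)/\kappa^2$. Thus two distinct permutations of $\bar X_I$, the identity and a violating cycle, have weight at least $(\gamma/\kappa^2)^r$.

Every permutation of $\bar X_v$ has weight at most $\kappa^r$, since the identity is heaviest. Let $d_a$ be the largest $(W_{I'}/\gamma)$-weight of a walk from $a$, including the empty walk. It is finite by quietness, and $W_{I'}(a,b)\le\gamma d_a/d_b$. Hence
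$$\bar X_{I'}(a,b)\le\kappa\sum_{k\ge0}(\kappa W_{I'})^k(a,b)\le2\kappa\,d_a/d_b.$$
So every permutation of $\bar X_{I'}$ has weight at most $(2\kappa)^r$. Here $\bar X_\emptyset$ is the identity matrix.

Now take a permutation of $\bar X_{I'}\bar X_v\approx_K\bar X_I$, and choose heaviest two-step paths for its entries. If two meet, swapping their tails gives a rival. Otherwise the permutation has weight at most $(2r\kappa^2)^r$, and one of the two permutations above is a rival. This proves the claim.

**Removing a cluster.** Let $k=k(r,r)$. The minimal non-quiet dyadic subintervals of $[n]$ are disjoint. Cut $[n]$ into groups after every $(k+1)$-th of them. Each minimal interval is a singleton or has two quiet halves, and each gap is a union of $O(\log n)$ quiet dyadic intervals. So the product over any subinterval of a group is computable.

From each complete group, remove the shortest non-quiet prefix $k$ times. This yields intervals $I_1,\dots,I_k$ and a nonempty remainder $I_*$. The group's product $G$ satisfies
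$$G((a,i),z)\approx_{K^{k+1}}\sum_b(\bar X_{I_1}\cdots\bar X_{I_k})(a,b)\,X_{I_*}((b,1),z).$$
Apply Lemma C.2 to the computed matrices $\bar X_{I_l}$. It gives $G\approx_CUV$ with positive factors of inner dimension $r-1$. Part (b) for $r-1$ now multiplies the complete groups, with one circuit for each possible number of groups. Finally, multiply by the incomplete last group and undo the normalization. ∎

## D Six States on Typical Sequences

*Proof of Proposition 4.3.* Put $\varepsilon=2^{-14}$. Let $\tau\in\{0,\dots,n\}$ be the largest time such that five independent copies of the hidden chain, from some distinct starting states, stay pairwise distinct through time $\tau$ with probability at least $1-\varepsilon$. Everything that depends only on $\theta$ is wired into the circuit.

The rows of $A$ agree within a factor $s$. So the probability $p(x)$ of seeing a nonempty word $x$ at any prescribed position satisfies
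$$p(x)\le s\,e_i^\top X_x\mathbf1\le s^3X_x(i,j)\qquad\text{for all }i,j. \tag{4}$$
The second inequality holds because the last factor has entries at least $s^{-2}$ and row sums at most $1$.

**Windows of length at most $\tau+1$.** For $t\le\tau$, let $z_t^a$ be a most likely state of copy $a$ at time $t$. It has probability at least $1/6$. These five states are distinct, since otherwise a collision would have probability at least $1/36$. Call $(z_t^a)_t$ *track* $a$, and call the sixth state the *spare*.

Let $f_a(u)$ be the probability that copy $a$ first stands on another track at time $u\le\tau$. The owner of that track is independently there with probability at least $1/6$. Hence $\sum_uf_a(u)\le6\varepsilon$.

Copy $a$ therefore stands at $z_t^a$, without having touched another track, with probability at least $1/6-6\varepsilon\ge1/12$. By the Markov property, a chain at $z_t^a$ next touches another track at time $u$ with probability at most
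$$\nu_u:=12\sum_af_a(u),\qquad\text{and}\qquad\sum_u\nu_u\le360\varepsilon<1/32.$$

Label a hidden path at each time by the track it visited most recently, using label $1$ before any visit. Let $J$ be the set of times after the first visit at which the label changes. There is at most one other change. After each change the path is on a track. So, from any starting state, $J$ takes a given value with probability at most $\prod_{u\in J}\nu_u$.

The label and one bit, indicating track or spare, determine the state. In these coordinates a step is a $10\times10$ matrix $D_t+E_t$, where $E_t$ contains the label changes. The matrix $D_t$ consists of five positive $2\times2$ diagonal blocks, so Proposition C.3 computes its products.

Apply Lemma C.1 with $j=1$ and tolerance $\delta'$, and sum out the final label. For words of any fixed length $1\le\ell\le\tau$, this gives a computable matrix $\tilde X_x\le X_x$ with
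$$\sum_{|x|=\ell}e_i^\top(X_x-\tilde X_x)\mathbf1\le\delta'\qquad\text{for every }i.$$
Indeed, the left side is the probability of the omitted hidden paths.

By (4), the expected omitted fraction of each row sum is at most $s\delta'$. Multiply by one more exact factor $X_o$, whose rows agree within a factor $s$. The relative error of each entry is then at most $s$ times that fraction. Windows of length one are computed exactly.

Cut the input into windows of length $\tau+1$, the last possibly shorter. Choose $\delta'$ inverse-polynomially small. By Markov's inequality and a union bound, all window products have the required accuracy outside an event of probability $\delta/2$. If $\tau=n$, we are done.

**Longer stretches are ambiguous.** Let $\tau<n$, and group the windows into stretches of $L$ full windows. For the word $x$ on a stretch, let $\Lambda(x)$ be the total weight of ordered 5-tuples of hidden paths that never meet. Endpoints are arbitrary, and each path is weighted by its transition and emission probabilities.

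Fix the emission vectors at all times but one, and regard $\Lambda$ as a function of the remaining vector $b\in\mathbb R_{\ge0}^6$. A non-meeting tuple misses exactly one state at that time, so
$$\Lambda(b)=\sum_hw_h\prod_{i\ne h}b_i,\qquad w_h\ge0.$$
If all $w_h>0$, this equals $(\prod_iw_i)\,\mathrm e_5(b_1/w_1,\dots,b_6/w_6)$, where $\mathrm e_5$ is the elementary symmetric polynomial of degree five. The function $\mathrm e_5^{1/5}$ is concave on the nonnegative orthant [16]. By continuity, $\Lambda^{1/5}$ is concave for all $w\ge0$. It is also homogeneous of degree one, and hence superadditive:
$$\sum_o\Lambda(B[:,o])^{1/5}\le\Lambda\Big(\sum_oB[:,o]\Big)^{1/5}=\Lambda(\mathbf1)^{1/5}.$$

Apply this at every time in turn. When all emission vectors equal $\mathbf1$, $\Lambda$ is a sum of avoidance probabilities for independent copies, over $720$ ordered starts. By maximality of $\tau$, each is at most $(1-\varepsilon)^L$. Therefore
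$$\sum_x\Lambda(x)^{1/5}\le\big(720(1-\varepsilon)^L\big)^{1/5}. \tag{5}$$

Suppose $X_x$ is not $(5,1/20)$-ambiguous, and let $w$ be the weight of a matching with no rival. This is the total weight of the 5-tuples of paths that realize the matching. Fix one of the ten pairs of paths. Swapping their tails after their first meeting maps the tuples in which they meet injectively, preserving weight, to tuples realizing one fixed different matching. Those tuples thus have weight at most $w/20$.

It follows that $\Lambda(x)\ge w/2$. By (4), $w\ge(p(x)/s^3)^5$, so $p(x)\le s^3(2\Lambda(x))^{1/5}$. By (5), a stretch fails to be ambiguous with probability at most
$$s^3\big(1440(1-\varepsilon)^L\big)^{1/5}.$$
For a suitable $L=O(\log(ns/\delta))$, all stretches are ambiguous outside an event of probability $\delta/2$.

**Assembly.** Each stretch is a product of logarithmically many windows, so the circuit can evaluate it. Apply Lemma C.2 to groups of $k(6,5)$ computed stretches. Each group then has a factorization of inner dimension four, up to a constant factor. Proposition C.3(b) multiplies the groups. The logarithmically many leftover windows are multiplied directly. Applying $\pi$ and $\mathbf1$ gives $P_\theta(x)$. ∎

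## E Hard Instances

Permutations act on the right.

*Proof of Proposition 4.2.* Let $\pi$ be uniform. Let $A$ be proportional to the matrix with $1$ on the diagonal and $\zeta^2$ elsewhere. The symbols are the ordered pairs $(a,h)$ of distinct states. The column of $B$ for $(a,h)$ is $1$ at $a$, $0$ at $h$ and $\zeta$ elsewhere, divided by $5+20\zeta$.

Consider $X_{(a,h)}X_{(h,a)}$. Its column $a$ vanishes. Among paths that do not start at $h$, those of unnormalized weight $\zeta^2$ are $a\to a\to h$ and $i\to i\to i$ for $i\notin\{a,h\}$. All others have weight at most $\zeta^3$. So, up to error $O(\zeta)$, these two symbols move the posterior mass at $a$ to the vacant state $h$ and leave $a$ vacant.

Start with the symbol $(1,6)$, which concentrates the posterior at state $1$ and leaves $6$ vacant. The moves $a\to6$, $b\to a$, $6\to b$ then perform any transposition of $[5]$. Take $\zeta=c/T$ for a small constant $c$. The final posterior has mass at least $0.9$ on the image of $1$ under the product of the transpositions. State $i$ emits a symbol $(i,\cdot)$ with probability $1-O(\zeta)$, so the approximate Oracle reveals that image. Finding it is $\mathsf{NC}^1$-hard [9]. ∎

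*Proof of Theorem 4.1(b).* We may assume $M=7$, $N=2$ and $\alpha\le1$.

**The model.** The hidden states are the seven edges of the following graph on $\{0,1,2,3,4\}$. From an edge, the chain moves to a uniformly chosen edge leaving its head.

| Edge | $0\to1$ | $0\to2$ | $1\to2$ | $1\to1$ | $2\to3$ | $3\to4$ | $4\to0$ |
|---|---|---|---|---|---|---|---|
| Probability of emitting $1$ | $0$ | $1$ | $0$ | $1$ | $\frac12$ | $\frac12$ | $\frac12+\eta$ |

Let $V_t$ be the head of the current edge, which is uniform under stationarity. Then $V_{t+1}=V_tg_{O_{t+1}}$, where $g_0=(0\,1\,2\,3\,4)$ and $g_1=(0\,2\,3\,4)$. The Oracle is
$$P(O_{t+1}=1\mid O_{1:t})=\tfrac12+\eta\,P(V_t=4\mid O_{1:t}). \tag{6}$$
The permutations $g_0$ and $g_1$ differ by a transposition, so they generate $S_5$. Their orders are coprime, so the random walk they generate converges geometrically to the uniform law.

For large $\ell$, put $\eta=1/(100\ell)$, $T=\lceil\ell^{3/\alpha}\rceil$ and $t=T-\ell$.

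**The prefix identifies the vertex.** Let $P_v$ be the law of $O_{1:t}$ given $V_0=v$. Follow two distinct vertices along any word. They stay distinct, and their sum increases at each step that begins with neither at $4$. So in any eight consecutive steps, at least one begins with exactly one of them at $4$.

At such a step, the two emission laws have Hellinger affinity at most $1-\eta^2/2$. Hence
$$\sum_x\sqrt{P_v(x)P_{v'}(x)}\le(1-\eta^2/2)^{\lfloor t/8\rfloor}=o(1)\qquad(v\ne v').$$
The expected posterior mass of the wrong initial vertices is
$$\frac15\sum_x\sum_{v\ne v'}\frac{P_v(x)P_{v'}(x)}{\sum_uP_u(x)}\le\frac1{10}\sum_{v\ne v'}\sum_x\sqrt{P_v(x)P_{v'}(x)}=o(1).$$
So with probability at least $1/2$, the prefix is *good*: it gives some value $v_*$ of $V_t$ posterior mass at least $0.9$.

**The predictor solves random instances.** From any vertex, every word $w$ of length $\ell$ has probability between $0.98\cdot2^{-\ell}$ and $1.03\cdot2^{-\ell}$. Write $g_w$ for its product. After a good prefix and $w$, the vertex $v_*g_w$ has posterior mass at least $0.8$.

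Declare that $v_*g_w=4$ when the predicted probability of $1$ exceeds $1/2+\eta/2$. By (6) and Pinsker's inequality, each wrong answer costs at least $2(0.3\eta)^2$ in KL divergence. Some good prefix therefore has error probability $O(T^{-\alpha}/\eta^2)=O(1/\ell)$ over uniform $w$. Wire in this prefix. We obtain a constant-depth threshold circuit of size $\mathrm{poly}(\ell)$ that decides whether $v_*g_w=4$ with error $o(1)$.

**From random to arbitrary instances.** We use Kilian's randomization [18]. Given $\sigma_1,\dots,\sigma_k\in S_5$, draw independent uniform $u_0,\dots,u_k\in S_5$. The elements $u_{l-1}^{-1}\sigma_lu_l$ are independent and uniform.

Replace each by a uniform word of length $b=\lceil C\log k\rceil$, conditioned to have that product. For a large constant $C$, the concatenation $w$, of length $\ell=kb$, is within $o(1)$ of uniform in total variation. Its product is $u_0^{-1}\sigma_1\cdots\sigma_ku_k$.

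For given $i,j$, condition on $v_*u_0^{-1}=i$ and $ju_k=4$. This event has probability $1/25$, so the error remains $o(1)$. The circuit now decides whether $\sigma_1\cdots\sigma_k$ maps $i$ to $j$. Each sampling step can be done to accuracy $k^{-2}$ by table lookup on $O(\log k)$ random bits.

Take a majority of $O(k)$ independent runs. By a union bound over the $120^k$ inputs, some fixed choice of random bits is correct on all of them. Thus multiplication in $S_5$ is in $\mathsf{TC}^0$, and $\mathsf{TC}^0=\mathsf{NC}^1$ by [9]. ∎
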